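# Elastic Limit and Breakdown of Time-Varying Optimal Transport Coverage Control for Lattice Swarms on a Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport coverage control keeps $N$ agents at the barycenters of an equal-mass Laguerre tessellation of a moving density by inverting a sensitivity matrix. Invertibility of this matrix has so far been assumed, and the large-swarm behavior of the law is unknown. We address both questions for smooth positive densities on a flat torus and swarms of $N=n^d$ agents that start from a lattice. As long as a problem of nonlinear elasticity with prescribed Jacobian has a stable solution, the matrix is invertible modulo translations for all large $N$, and positions and velocities converge to the elastic ones at rate $N^{-2/d}$. Tracking is exact in the centrally symmetric case. Otherwise it holds up to a common offset that decays faster than any power of $N$. We verify stability for the hexagonal and body-centered cubic lattices and all densities near the uniform one. The limit is in general not the Benamou–Brenier flow, and for hexagonal swarms its cost is strictly suboptimal whenever the density is nonuniform. Finally, consider even densities that vary only across the columns of a hexagonal swarm and stay below $\sqrt3$ times their mean. For large $N$, the matrix becomes singular if the density dips below $\sqrt{3-\sqrt6}\approx0.742$ times its mean. This threshold is sharp for a cosine profile.

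## 1. Introduction

Coverage control places a team of agents so that it represents a spatial density, classically through centroidal Voronoi tessellations [1]. When the density moves, the centroidal condition can be differentiated in time and solved for the velocities, at the price of inverting a matrix that couples all agents [2]. A recent alternative based on diffeomorphisms is given in [3].

Inoue et al. [4] replaced Voronoi cells by Laguerre cells of equal mass, so that the cost becomes a Wasserstein distance. Napolitano and di Bernardo [5] extended this formulation to moving densities. Their law drives the first-order optimality residuals to zero provided that a sensitivity matrix $\mathbf M$ stays invertible, agents never meet, and changes of the tessellation do not accumulate. They prove global optimality on the line and leave the analysis of $\mathbf M$ open. It is also unknown which macroscopic motion the law produces. This matters when the law is used to turn density-level commands into agent-level inputs [6]. A natural guess is the Benamou–Brenier flow [7], which follows the density with least effort.

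The closest continuum results concern the Voronoi energy, without mass constraints. For the uniform density, Caglioti, Golse and Iacobelli [8] computed its limit on smooth deformations of the hexagonal lattice and studied the gradient flow of the limit. Aydin and Iacobelli [9] study local crystallization near the body-centered cubic (BCC) lattice. Bourne, Peletier and Theil [10] proved crystallization for a static Wasserstein energy. Our proof follows the consistency and stability scheme used to justify the Cauchy–Born rule for atomistic solids [11, 12], with high-order correctors as in [13]. Two features require new arguments. The mass constraints produce a saddle-point system whose $N$ multipliers must be controlled uniformly in $N$. In addition, the limit problem has $d$ translational zero modes at every time.

This paper shows that a lattice swarm on a torus, driven by the law of [5], behaves as an elastic solid. The main contributions are: (i) invertibility of $\mathbf M$ modulo translations and convergence to quasi-static elasticity, for as long as the elastic problem is stable (Theorem 1); (ii) stability for hexagonal and BCC swarms and nearly uniform densities (Theorem 2), together with the failure of optimality in effort and, in the plane, in cost (Corollary 1); and (iii) an explicit sharp threshold at which $\mathbf M$ becomes singular for even densities that vary across the columns of a hexagonal swarm (Theorem 3). Domains with boundary and disordered initial configurations are not covered.

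Sec. 2 recalls the tracking law, and Sec. 3 introduces the elastic problem. Sec. 4 proves convergence, Sec. 5 determines the breakdown threshold, and Sec. 6 concludes.

## 2. Background

Let $\Lambda\subset\mathbb R^d$, $d\ge2$, be a lattice of covolume one, and let $\Omega=\mathbb R^d/\Lambda$. Functions and configurations on $\Omega$ are extended periodically. The target density $\rho(x,t)$ is smooth, positive and of unit mass. As in [5], $\mathcal W_2^2$ is the transport cost for the half-squared distance, taken between $\rho$ and the empirical measure of the agents. Constants $C,\gamma>0$ never depend on $N$.

### 2.1 Semi-discrete Optimal Transport

For positions $p_i$ and weights $\phi_i$, set
$$F(p,\phi)=\int_\Omega\min_i\big(\tfrac12|x-p_i|^2-\phi_i\big)\rho\,dx+\frac1N\sum_i\phi_i ,$$
where the minimum includes periodic copies. Then $F$ is concave in $\phi$ and $\mathcal W_2^2=\max_\phi F$. The Laguerre cell of agent $i$ is the set where it attains the minimum. With $a_i$ and $b_i$ the mass and barycenter of this cell,
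$$\partial_{p_i}F=a_i(p_i-b_i),\qquad \partial_{\phi_i}F=\tfrac1N-a_i .\tag{1}$$
Differentiating once more [5, 14] gives the second variation in a direction $(u,q)$:
$$\sum_ia_i|u_i|^2-\sum_{\Gamma_{ij}}\int_{\Gamma_{ij}}\frac{\big((x-p_i)\cdot u_i-(x-p_j)\cdot u_j+q_i-q_j\big)^2}{|p_i-p_j|}\,\rho\,dS .\tag{2}$$
Each facet $\Gamma_{ij}$ is counted once.

### 2.2 Time-Varying Coverage Control

Let $e_p=p-b$ and $e_a=a-1/N$. A state with $e_p=0$ and $e_a=0$ is an *equilibrium*. The matrix $\mathbf M$ is the Jacobian of $(e_p,e_a)$ with respect to $(p,\phi)$, where $\phi$ is taken modulo constants and $e_a$ has zero sum. The law of [5, Theorem 1] is
$$\mathbf M\begin{bmatrix}\dot p\\ \dot\phi\end{bmatrix}=\begin{bmatrix}-K_xe_p+\partial_tb\\ -K_\phi e_a-\partial_ta\end{bmatrix}.\tag{3}$$
It states that $\dot e_p=-K_xe_p$ and $\dot e_a=-K_\phi e_a$. Hence its solutions that start at an equilibrium are exactly the differentiable curves of equilibria.

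For the uniform density, a translation of the swarm is a null vector of $\mathbf M$. We call $\mathbf M$ *invertible modulo translations* if it maps no nonzero $(u,q)$ with zero means to a vector of the form $(\text{constant},0)$.

## 3. Modeling and Problem Statement

Let $h=1/n$ and $N=n^d$. Agents are labeled by $y\in h\Lambda/\Lambda$. A state is a pair $U=(p,\psi)$, where $p(y)-y$ is periodic and $\phi=h^2\psi$. The *lattice state* is $p(y)=y$, $\psi=0$. A state or a variation is *symmetric* if its first component is odd in $y$ and its second is even.

**Assumption 1.** All Delaunay cells of $\Lambda$ are simplices.

This holds for the hexagonal and BCC lattices. Let $\mathcal N$ be the set of Voronoi neighbors of $0$ in $\Lambda$, and let $\mathcal N_+$ contain one vector of each pair $\pm\nu$. Write $\langle\cdot\rangle$ for the average over labels, $D_\nu u(y)=(u(y+h\nu)-u(y))/h$, and $Du=(D_\nu u)_{\nu\in\mathcal N}$. For $V=(u,q)$ set
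$$\|V\|^2=\langle|u|^2+|Du|^2+q^2\rangle,\qquad\|V\|_\infty=\max\,(|u|+|Du|+|q|).$$
Then $\|V\|_\infty\le Ch^{-d/2}\|V\|$. Let $\mathcal X_h$ be the space of variations with $\langle u\rangle=0$ and $\langle q\rangle=0$.

Let $\mathcal G$ be the open set of matrices $G$ with $\det G>0$ that map the Delaunay cells of $\Lambda$ to those of $G\Lambda$. Let $\mathrm{Vor}(G)$ be the Voronoi cell of $G\Lambda$ at $0$, and let $\Gamma_\nu$ be its facet orthogonal to $\xi_\nu=G\nu$. Define
$$E(G)=\frac12\int_{\mathrm{Vor}(G)}|z|^2dz,\qquad K_\nu(G)=\frac1{|\xi_\nu|}\int_{\Gamma_\nu}\Big(\tfrac14\xi_\nu\xi_\nu^\top-\big(z-\tfrac{\xi_\nu}2\big)\big(z-\tfrac{\xi_\nu}2\big)^\top\Big)dS .$$
We call $G\in\mathcal G$ *stable* if, for some $\gamma>0$,
$$\sum_{\nu\in\mathcal N_+}\sin^2(k\cdot\nu)\,\big(K_\nu(G)-\gamma I\big)\succeq0\qquad\text{for all }k\in\mathbb R^d .\tag{4}$$
This is an open condition, with $\gamma$ locally uniform.

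The elastic problem is to find critical points of
$$\mathcal E=\int_\Omega\rho(X)E(\nabla X)\,dy\qquad\text{subject to}\qquad\rho(X)\det\nabla X=1,\tag{5}$$
where $X(y)-y$ is periodic and $\nabla X\in\mathcal G$. Such an $X$ is a bi-Lipschitz diffeomorphism of $\mathbb R^d$. An *elastic state* is a smooth critical point $Z=(X,\Psi)$ of
$$\mathcal L=\mathcal E+\int_\Omega\Psi\,\big(1-\rho(X)\det\nabla X\big)\,dy .$$
By the Piola identity, the second variation of $\mathcal L$ at such a point has the form
$$\mathcal H[(u,q),(v,r)]=\mathcal A(u,v)+\mathcal B(u,r)+\mathcal B(v,q),\qquad\mathcal B(u,q)=-\int_\Omega q\operatorname{div}\big((\nabla X)^{-1}u\big).$$
The elastic state is *stable* if:

- **(S1)** $\nabla X(y)$ is stable for every $y$;
- **(S2)** $\mathcal A(u,u)>0$ for every nonzero $u\in H^1$ with $\int u=0$ and $\operatorname{div}((\nabla X)^{-1}u)=0$.

**Assumption 2.** For $t\in[0,T]$, the density $\rho(\cdot,t)$ has a stable elastic state $Z(\cdot,t)$, smooth in $(y,t)$ and normalized by $\int(X-y)=0$ and $\int\Psi=0$.

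This assumption does not involve $N$. It is verified in Theorems 2 and 3. For $c\in\mathbb R^d$, the relabeled state $Z^c=Z(\cdot+c)$ is also a stable elastic state, with mean displacement $c$. The problem is to construct solutions of (3) near $Z^c$ with estimates uniform in $N$.

## 4. Elastic Limit of the Tracking Law

### 4.1 Stability and consistency

Assumptions 1 and 2 hold throughout this subsection. All estimates are uniform in $t$ and $c$. Set $L_h=h^{-2}F$ and
$$P(\xi,\sigma)=\big\{z:\ \xi_\nu\cdot z\le\tfrac12|\xi_\nu|^2-\sigma_\nu\ \ \forall\nu\in\mathcal N\big\},$$
$$\ell(h,t;x,\xi,s,\sigma)=s+\int_{P(\xi,\sigma)}\big(\tfrac12|z|^2-s\big)\rho(x+hz,t)\,dz .$$

**Lemma 1 (Local structure).** *There is $\delta>0$ such that, for small $h$ and $\|U-Z^c\|_\infty\le\delta$, the cell of agent $y$ is $p(y)+hP$ with $P=P(Dp(y),hD\psi(y))$. Its neighbors are the agents $y+h\nu$, $\nu\in\mathcal N$. Moreover,*
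$$L_h(U)=\langle\ell(h,t;p,Dp,\psi,hD\psi)\rangle,\tag{6}$$
*where $\ell$ is smooth in all arguments, including at $h=0$. Uniformly in $h$, the form $D^2L_h(U)$ is bounded for $\|\cdot\|$ and depends Lipschitz continuously on $U$ for $\|\cdot\|_\infty$.*

*Proof.* Substituting $x=p(y)+hz$ turns the comparisons with the agents $y+h\nu$ into the inequalities that define $P$. For $G\in\mathcal G$, the polytope $P((G\nu)_\nu,0)=\mathrm{Vor}(G)$ is simple, and the constraints from all other lattice points are strictly inactive on it. Its vertices therefore depend smoothly on $(\xi,\sigma)$ nearby, and so does $\ell$.

Since $X$ is bi-Lipschitz, $|p(y+h\nu')-p(y)|\ge\gamma h|\nu'|$ for all $\nu'\in\Lambda$ when $\delta$ is small. As $\psi$ is bounded, only boundedly many $\nu'$ can cut $P$. Their constraints are $O(\delta+h)$ perturbations of those for the lattice $\nabla X(y+c)\Lambda$, so they remain inactive for $\nu'\notin\mathcal N$. This identifies the cell and gives (6). The last claim follows by differentiating (6), because $\langle|hDq|^2\rangle\le C\langle q^2\rangle$. $\square$

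By (1), the gradient of $L_h$ for the averaged inner product is
$$\big(h^{-2}Na\,(p-b),\ 1-Na\big)=\Big(-\frac1h\int_Pz\,\rho(p+hz)\,dz,\ \ 1-\int_P\rho(p+hz)\,dz\Big).\tag{7}$$

We next compute the Hessian with frozen coefficients. Apply (2) to the points $Gy$, with unit density, equal weights and $q=0$. On the facet between $i=y$ and $j=y+h\nu$, the expression being squared is
$$h\Big(\xi_\nu\cdot\frac{u_i+u_j}2-\big(z-\tfrac{\xi_\nu}2\big)\cdot(u_j-u_i)\Big).$$
The cross term integrates to zero, because $\Gamma_\nu$ is symmetric about $\xi_\nu/2$. The divergence theorem gives $\sum_{\mathcal N_+}|\Gamma_\nu|\,\xi_\nu\xi_\nu^\top/|\xi_\nu|=(\det G)I$. This distributes the first sum in (2) over the facets, and what remains on each facet is the form $K_\nu$. The total volume of the cells does not depend on $u$. Hence, for fixed $x$, $s$ and stable $G$,
$$\big\langle\partial_\xi^2\ell(0,t;x,(G\nu)_\nu,s,0)[Du,Du]\big\rangle=\rho(x)\sum_{\nu\in\mathcal N_+}\langle D_\nu u\cdot K_\nu D_\nu u\rangle\ge\gamma\langle|Du|^2\rangle ,\tag{8}$$
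by Plancherel's identity and (4).

We also need a test field for the multiplier. For $q\in L^2$ with zero mean, let $v_q=\nabla X(\nabla\Delta^{-1}q-m)$. Since $\int\nabla X=I$, the constant vector $m$ can be chosen so that $\int v_q=0$. Then
$$\mathcal B(v_q,q)=-\|q\|_{L^2}^2,\qquad\|v_q\|_{H^1}\le C\|q\|_{L^2}.\tag{9}$$

Write $D^2L_h=\mathcal A_h(u,v)+\mathcal B_h(u,r)+\mathcal B_h(v,q)-\mathcal C_h(q,r)$. By (2) and Lemma 1,
$$\mathcal C_h(q,q)\ge\gamma\langle|hDq|^2\rangle .\tag{10}$$
This block acts like the pressure stabilization of Brezzi and Pitkäranta [15]. Step 3 below adapts an argument of Verfürth [16].

**Lemma 2 (Uniform stability).** *After reducing $\delta$, for small $h$ and $\|U-Z^c\|_\infty\le\delta$, the form $D^2L_h(U)$ restricted to $\mathcal X_h$ has an inverse of norm at most $C$. The Schur complement*
$$\mathcal S_h(u)=\mathcal A_h(u,u)+\max_q\big(2\mathcal B_h(u,q)-\mathcal C_h(q,q)\big)$$
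*is positive definite on displacements with zero mean.*

*Proof.* By the discrete Poincaré inequality, there is $\theta_0$ such that $\mathcal A_h(u,u)+\theta_0\langle|Du|^2\rangle$ is positive definite on mean-zero $u$. We bound the inverse of $H^\theta=D^2L_h+\theta\langle Du\cdot Dv\rangle$ uniformly in $\theta\in[0,\theta_0]$. The Schur complement of $H^\theta$ is then never singular, and it is positive at $\theta_0$. It is therefore positive at $\theta=0$.

By Lemma 1 it suffices to take $U=Z^c$. If the bound fails, there are $h\to0$, convergent parameters $(t,\theta,c\bmod\Lambda)$, and $V_h=(u_h,q_h)\in\mathcal X_h$ with $\|V_h\|=1$ such that
$$H^\theta[V_h,W_h]\to0\quad\text{for every bounded sequence }W_h\in\mathcal X_h .$$
Extend grid functions as constants on the cells $y+h\mathrm{Vor}(I)$, and let $I_h$ denote averaging over these cells. Along a subsequence, $u_h\to u$ in $L^2$ with $u\in H^1$, while $D_\nu u_h\rightharpoonup(\nabla u)\nu$, $q_h\rightharpoonup q$ and $hDq_h\rightharpoonup0$.

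*Step 1: the weak limit vanishes.* Test with $I_hW$, where $W$ is smooth with zero mean. The second derivatives of $\ell$ in (6) converge uniformly, and $\ell(0,t;X,(\nabla X\nu)_\nu,\Psi,0)$ is the integrand of $\mathcal L$. Thus $(u,q)$ annihilates all mean-zero pairs for the form $\mathcal H$, with a nonnegative term added to $\mathcal A$. Testing with $(0,r)$ shows that $u$ satisfies the constraint in (S2). Testing with $(u,0)$ gives $u=0$, and then (9) gives $q=0$.

*Step 2: $Du_h\to0$ and $hDq_h\to0$ in $L^2$.* Take a fixed smooth partition of unity $\sum_j\zeta_j^2=1$ with small supports. Since $u_h\to0$, we have $D(\zeta_ju_h)=\zeta_jDu_h+o(1)$ in $L^2$, and all terms of $\mathcal A_h(u_h,u_h)$ containing an undifferentiated $u_h$ tend to zero. Freezing the coefficients on each support and using (8) yields
$$\mathcal A_h(u_h,u_h)\ge\tfrac\gamma2\langle|Du_h|^2\rangle-o(1).$$
Testing with $(u_h,-q_h)$ cancels the coupling terms and gives $\mathcal A_h(u_h,u_h)+\mathcal C_h(q_h,q_h)\le o(1)$. Now use (10).

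*Step 3: $q_h\to0$ in $L^2$.* For a grid function $f$ and $v\in H^1$,
$$\langle f\cdot D_\nu I_hv\rangle=\int_0^1\!\!\int_\Omega f(y-\tau h\nu)\cdot\nabla v(y)\nu\,dy\,d\tau=\int_\Omega f\cdot(\nabla v)\nu+O\big(\|hDf\|_{L^2}\|v\|_{H^1}\big).$$
Apply this with $v=v_{q_h}$ and $f=q_h\,\partial_s\partial_{\xi_\nu}\ell$. By Step 2 the error tends to zero, as do the terms of $\mathcal B_h$ that contain $hDq_h$. Hence
$$\mathcal B_h(I_hv_{q_h},q_h)=\mathcal B(v_{q_h},q_h)+o(1)=-\|q_h\|_{L^2}^2+o(1).$$
Testing with $(I_hv_{q_h},0)$ shows that the left side tends to zero. Thus $\|V_h\|\to0$, a contradiction. $\square$

For a smooth pair $Y$ near $Z$, let $g(h;Y)(y)$ be the right side of (7) evaluated on $Y$. It is defined for every $y\in\Omega$ and every small real $h\ne0$.

**Lemma 3 (Correctors).** *There are smooth mean-zero pairs $Z_j(y,t)$ such that, for every $k$, the pair $Y_k=Z+\sum_{j=1}^kh^{2j}Z_j$ satisfies $g(h;Y_k)=O(h^{2k+2})$ uniformly, together with its time derivative.*

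*Proof.* At $h=0$ the polytope $P$ is centrally symmetric, so the first integral in (7) vanishes and $g$ extends smoothly to $h=0$. Replacing $h$ by $-h$ replaces $(\xi_\nu,\sigma_\nu)$ by $(-\xi_{-\nu},\sigma_{-\nu})$, and hence $P$ by $-P$. Thus $g$ is even in $h$.

For $h=1/n$, averaging (6) over translates of the grid shows that $g(h;\cdot)$ is the $L^2$ gradient of $\int_\Omega\ell\,dy$. Letting $h\to0$ identifies $g(0;\cdot)$ with the gradient of $\mathcal L$, so $g(h;Z)=O(h^2)$. The functional $\int\ell\,dy$ is invariant under translations of $y$ and under adding a constant to the multiplier. Therefore
$$\int_\Omega g(h;Y)\cdot\partial_jY=0\quad(j=1,\dots,d),\qquad\int_\Omega g(h;Y)\cdot(0,1)=0 .\tag{11}$$

Letting $h\to0$ in (8) and freezing coefficients gives Gårding's inequality $\mathcal A(u,u)\ge\gamma\|\nabla u\|_{L^2}^2-C\|u\|_{L^2}^2$. With (S2) and Rellich's theorem, this makes $\mathcal A$ coercive on the mean-zero kernel of $\mathcal B$. Coercivity on the kernel and the inf-sup bound (9) are the hypotheses of Brezzi's theorem [17]. Hence $\mathcal H$ is an isomorphism from the mean-zero part of $H^1\times L^2$ to its dual. Difference quotients give the same result in all higher Sobolev norms, with smooth dependence on $t$. The null vectors $\partial_jZ$ and $(0,1)$ of $\mathcal H$ span a complement of the mean-zero pairs. So $\mathcal HV=f$ has a smooth mean-zero solution whenever $f$ is smooth and orthogonal to these vectors.

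Suppose that $g(h;Y_k)=h^{2k+2}f+O(h^{2k+4})$. The leading order of (11) gives exactly this orthogonality. Solving $\mathcal HZ_{k+1}=-f$ completes the induction. $\square$

### 4.2 Main result

**Theorem 1 (Elastic limit).** *Under Assumptions 1–2 there are $\delta,C,n_0$ such that the following hold for $n\ge n_0$, $t\in[0,T]$ and $c\in\mathbb R^d$.*

*(i) Exactly one state $U=U(t,c)$ with $\langle p-y\rangle=c$, $\langle\psi\rangle=0$ and $\|U-Z^c\|_\infty\le\delta$ has equal masses and the same residual $p_i-b_i=\lambda$ for all agents. It is smooth in $(t,c)$, and $|\lambda|\le C_kh^k$ for every $k$. The agents are at least $h/C$ apart and keep their lattice neighbors.*

*(ii) Positions, velocities and cost converge:*
$$\|U-Z^c\|_\infty+\|\partial_t(U-Z^c)\|_\infty+\big|h^{-2}\mathcal W_2^2-\mathcal E\big|\le Ch^2 .$$

*(iii) At $U$, the matrix $\mathbf M$ is invertible modulo translations, and $p$ is a strict local minimizer of $\mathcal W_2^2$ among configurations with the same mean.*

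*(iv) Every continuous curve of equilibria that starts at some $U(0,c_0)$ equals $U(t,c(t))$ on $[0,T]$, up to the constant in $\psi$, for a continuous $c(t)$.*

*(v) If $\rho$ is even in $x$ and $Z$ is symmetric, then $\lambda=0$ for $c=0$. In this case $\mathbf M$ is invertible on symmetric variations, and $U(t,0)$ is the unique symmetric solution of (3) starting at $U(0,0)$.*

*If $\rho(\cdot,0)=1$ and $Z(\cdot,0)=(\mathrm{id},0)$, then $U(0,0)$ is the lattice state.*

*Proof.* The masses sum to one. By (7), the equations in (i) therefore say that $DL_h(U)$ vanishes on $\mathcal X_h$.

Fix $k\ge d$ and sample $Y_k(\cdot+c)$ on the grid. Grid averages of smooth periodic functions agree with their integrals to all orders in $h$. Adding a constant that is smaller than any power of $h$ thus gives a state $\bar U$ with the required means and with gradient $O(h^{2k+2})$. Let $H$ be the restriction of $D^2L_h(\bar U)$ to $\mathcal X_h$. By Lemmas 1 and 2, the map
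$$V\mapsto V-H^{-1}DL_h(\bar U+V)$$
preserves a ball of radius $Ch^{2k+2}$ in $\mathcal X_h$ and has Lipschitz constant $O(h^{2k+2-d/2})$ there. Its fixed point gives a solution with
$$\|U-\bar U\|\le Ch^{2k+2}.\tag{12}$$

If two solutions lie in the $\delta$-ball, their difference is a null vector of the Hessian averaged along the segment between them. That average is within $C\delta$ of $D^2L_h(Z^c)$, so the difference vanishes for small $\delta$. In particular, $U$ does not depend on $k$. The implicit function theorem gives smoothness. Testing $DL_h(U)$ with constant displacements and using (12) gives $h^{-2}\lambda=O(h^{2k+2})$. Lemma 1 and its proof give the rest of (i).

Now differentiate the equation in time. On $\mathcal X_h$,
$$D^2L_h(U)[\dot U-\dot{\bar U}]=-\tfrac{d}{dt}DL_h(\bar U)+\big(D^2L_h(\bar U)-D^2L_h(U)\big)\dot{\bar U}+\partial_tDL_h(\bar U)-\partial_tDL_h(U).$$
The right side is $O(h^{2k+2-d/2})$, so $\|\dot U-\dot{\bar U}\|_\infty=O(h^{2k+2-d})$. Since $\bar U-Z^c$ and its time derivative are $O(h^2)$, the first two bounds in (ii) follow. Equal masses imply $h^{-2}\mathcal W_2^2=L_h(U)$. The integrand $\ell$ along $Z^c$ is even in $h$, so $L_h(U)=L_h(Z^c)+O(h^2)=\mathcal E+O(h^2)$.

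If $\mathbf M$ maps a mean-zero variation to $(\text{constant},0)$, then by (7) the Hessian annihilates that variation on $\mathcal X_h$, and Lemma 2 shows that it is zero. By (10), the optimal weights depend smoothly on $p$ nearby, and $\mathcal S_h$ is the Hessian of $h^{-2}\mathcal W_2^2$. This proves (iii).

For (iv), set $c(t)=\langle p(t)-y\rangle$. The set of times at which the curve equals $U(t,c(t))$ is closed. It is also open, by uniqueness, once $Ch^2<\delta$.

For (v), the reflected state $(-p(-y),\psi(-y))$ solves the problem in (i) with $c=0$ and residual $-\lambda$. By uniqueness, $U$ is symmetric and $\lambda=0$. The matrix $\mathbf M$ then preserves symmetric variations. Odd displacements have zero mean, so (iii) makes this restriction invertible, and (3) is a smooth differential equation on symmetric states. The last statement also follows from uniqueness. $\square$

**Remark 1.** Without symmetry, $U(t,0)$ solves (3) up to a common vector in the first block, which is the multiplier that keeps the mean position fixed. Part (iv) does not depend on the controller. Any continuous exact tracking of the optimality conditions from the lattice follows the elastic map, up to a shift of the labels.

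### 4.3 Hexagonal and BCC swarms

For $R>1$, let $\Lambda_R$ be the planar lattice with neighbor vectors $\xi_1=(0,1)$ and $\xi_{2,3}=(\pm\sqrt R/2,-1/2)$. The value $R=3$ gives the hexagonal lattice. Set
$$\beta(R)=6-R-3/R .$$
For $R>1$, we have $\beta>0$ exactly when $R<3+\sqrt6$. Condition (4) depends only on the lattice $G\Lambda$ and is invariant under dilations.

**Lemma 4 (Stable lattices).** *Condition (4) holds for $\Lambda_R$ with $1.88\le R<3+\sqrt6$, and for the BCC lattice.*

The proof is in Appendix A. Stability of the undeformed lattices for the Voronoi energy is the subject of [8, 9], and we claim no priority for those cases.

**Theorem 2 (Nearly uniform targets).** *Let $\Lambda$ be hexagonal or BCC. There is $\varepsilon_0>0$ such that every smooth density with $\|\rho-1\|_{C^5}<\varepsilon_0$ has a normalized stable elastic state $Z[\rho]$, with $Z[1]=(\mathrm{id},0)$. This state depends smoothly on parameters and is symmetric when $\rho$ is even. Hence Theorem 1 applies to every smooth path in this neighborhood, on any finite horizon.*

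*Proof.* For $\rho=1$, the pair $(\mathrm{id},0)$ is critical. It is stable by Lemma 4 and the limit of (8). As in Lemma 3, the linearization of $g(0;\cdot)$ is an isomorphism from mean-zero $H^4\times H^3$ onto $H^2\times H^3$ modulo constants. Since $d\le3$, the implicit function theorem gives a locally unique $Z[\rho]$ for which $g(0;Z)$ is constant. The identities (11) at $h=0$ force this constant to vanish.

Uniqueness gives the symmetry. It also shows that $\rho(\cdot+x_0)$ corresponds to $(X(\cdot+x_0)-x_0,\Psi(\cdot+x_0))$. The solution is smooth in the parameter $x_0$, so $Z$ is smooth in $y$. Finally, (S1) and the coercive form of (S2) persist under small perturbations. $\square$

**Corollary 1 (Loss of optimality).** *(a) Let $\Lambda$ be hexagonal and let Assumption 2 hold. At every time when $\rho$ is not uniform, the states of Theorem 1 satisfy*
$$\lim_{N\to\infty}N\mathcal W_2^2=\mathcal E>\frac5{36\sqrt3}\ge\limsup_{N\to\infty}N\min_p\mathcal W_2^2 .$$

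*(b) Let $\Lambda$ be hexagonal or BCC. There are smooth paths of even densities, starting at and arbitrarily close to the uniform one, along which the limit of the effort $\int\langle|\dot p|^2\rangle\,dt$ strictly exceeds the Benamou–Brenier action of the path.*

*Proof.* (a) Let $E_0=5/(36\sqrt3)$. Among convex hexagons of given area, only the regular one minimizes the second moment [18]. Hence $E(G)\ge E_0(\det G)^2$, with equality only for similarities. By (5), $\mathcal E\ge E_0\int\det\nabla X=E_0$. Equality makes $X$ holomorphic. Then the periodic function $X-y$ is constant, and $\rho=1$.

For the uniform measure on the unit square, the optimal cost with $m$ equal atoms is $(E_0+o(1))/m$ [18; 19, Theorem 1.3]. Fix $\varepsilon>0$ and cut a rectangular fundamental domain into strips. Cut each strip into rectangles $Q$ with sides $\varepsilon(1+O(\varepsilon))$ and masses $N_Q/N$, where the $N_Q$ are integers. The triangular (Knothe) map from the unit square to the normalized density on $Q$ has Lipschitz constant $(1+O(\varepsilon))|Q|^{1/2}$. Transferring optimal configurations by these maps gives
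$$\min_p\mathcal W_2^2\le(1+O(\varepsilon))\sum_Q\frac{N_Q}N\,|Q|\,\frac{E_0+o(1)}{N_Q}.$$
Let $N\to\infty$ and then $\varepsilon\to0$.

(b) By Theorem 1, the effort converges to $\iint|w|^2\rho$, where $w=\partial_tX\circ X^{-1}$. Among fields that satisfy $\partial_t\rho+\operatorname{div}(\rho w)=0$, the unique minimizer of this integral is a gradient. It therefore suffices to find a path along which $w$ is not always a gradient.

Take $\rho=1+s_1\cos(k_1\cdot x)+s_2\cos(k_2\cdot x)$, with frequencies $k_1,k_2$ of $\Omega$ that are neither parallel nor orthogonal. Suppose that both fields $w_j=\partial_{s_j}X\circ X^{-1}$ are gradients for all small $s$. Then so is
$$(w_1\cdot\nabla)w_2-(w_2\cdot\nabla)w_1=\partial_{s_2}w_1-\partial_{s_1}w_2 .$$
At $s=0$, the continuity equation gives $w_j=-k_j\sin(k_j\cdot x)/|k_j|^2$. The curl of the left side is then a nonzero multiple of $(k_1\cdot k_2)\cos(k_1\cdot x)\cos(k_2\cdot x)\,k_1\wedge k_2$, a contradiction. $\square$

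**Remark 2.** The hexagonal lattice is globally optimal for the uniform density [18]. Thus, for even targets, the law starts at a global minimizer, keeps zero residuals, and still loses a factor that does not vanish as $N\to\infty$. The one-dimensional optimality result of [5] therefore does not extend to the two-dimensional torus.

## 5. Breakdown of the Tracking Law

Let $\Lambda$ be the dilate of $\Lambda_3$ with covolume one, and let $L$ be the distance between its vertical columns. Define
$$\rho_*=\sqrt{3-\sqrt6}=0.7419\ldots$$

**Theorem 3 (Sharp breakdown threshold).** *Let $\rho=\rho(x_1,t)$, $t\in[0,T]$, be a smooth density that is even and $L$-periodic in $x_1$, with $0<\rho<\sqrt3$ and $\rho(\cdot,0)=1$. For large $n$, the law (3) has a smooth symmetric solution on $[0,T]$ that starts at the lattice state and moves each column rigidly. Let $t_N$ be the first time at which $\mathbf M$ is singular on symmetric variations along this solution.*

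*(i) If $\min\rho(\cdot,t)<\rho_*$, then for all large $N$ we have $t_N<t$, and the configuration at time $t$ is not a local minimizer of $\mathcal W_2^2$.*

*(ii) For $\rho=1+t\cos(2\pi x_1/L)$ and $T=0.3$,*
$$\lim_{N\to\infty}t_N=1-\sqrt{3-\sqrt6}=0.2580\ldots$$

*Proof. Step 1: the solution.* Define $X=(X_1(y_1),y_2)$ by $\int_0^{X_1}\rho\,dx_1=y_1$. The local lattice $\nabla X\,\Lambda$ is a dilate of $\Lambda_R$, with
$$R=3/\rho(X)^2>1 .$$
In particular, $\beta(R)$ has the sign of $\rho(X)-\rho_*$. The vertical Euler–Lagrange equation holds by mirror symmetry. The horizontal one prescribes $\Psi'$ as an odd periodic function, which has an even periodic primitive. So $Z$ is a symmetric elastic state.

Call a variation *laminar* if it has the form $((u_1(y_1),0),q(y_1))$. These are the variations fixed by vertical translations and by the mirror $x_2\mapsto-x_2$, which are symmetries of the problem. Gradients and Hessians therefore preserve this class, and the proofs in Secs. 4.1–4.2 can be carried out within it. Stability enters those proofs only through (8) and (S2), which are now needed only for laminar $u$, with a partition of unity in $y_1$.

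For such $u$, inequality (8) reduces to $(K_2+K_3)_{11}>0$, which holds for all $R>1$ by (A.1). Condition (S2) is empty, because the constraint makes $u$ a constant multiple of $\partial_1X$. We obtain a smooth curve of symmetric equilibria with $\|U-Z\|_\infty\le Ch^2$ on $[0,T]$.

*Step 2: the second variation.* For a planar lattice with acute Delaunay triangles and cell area $A$, let $c_1=-\xi_2\cdot\xi_3$, and cyclically. Splitting the Voronoi hexagon into six triangles, as in [8], gives
$$\frac EA=\frac1{24}\Big(c_1+c_2+c_3+\frac{c_1c_2c_3}{A^2}\Big).$$
Rescale the labels so that the neighbor vectors are $(0,1)$ and $(\pm\frac12,-\frac12)$. Rescale positions isotropically so that $\nabla X=\operatorname{diag}(\sqrt R,1)$. For $S=G^\top G$ with $\det S=R$, we have $c_1=(S_{11}-S_{22})/4$, $c_{2,3}=(S_{22}\pm S_{12})/2$ and $A^2=R/4$. Therefore
$$96E/A=\omega:=2S_{11}+2S_{22}-S_{22}(S_{11}-S_{22})^2/R .$$
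Under the constraint in (5), $\mathcal E$ is a positive multiple of $\int\omega\,dy$.

Every $u$ satisfying the linearized constraint equals $-(\nabla X)v$, where $v=(\chi_2,-\chi_1)+\text{constant}$ for a periodic function $\chi$. Subscripts on $\chi$ denote derivatives. For smooth $v$ with flow $\Phi_\varepsilon$, the maps $X\circ\Phi_\varepsilon^{-1}$ satisfy the constraint exactly. The second derivative of $\mathcal E$ along them is therefore $\mathcal A(u,u)$. After a change of variables, with $f=\nabla\Phi_\varepsilon$,
$$S_{11}=Rf_{22}^2+f_{21}^2,\qquad S_{22}=Rf_{12}^2+f_{11}^2 .$$

Expand $f=I+\varepsilon\nabla v+\varepsilon^2\tilde f+O(\varepsilon^3)$. From $\det f=1$ we get $\operatorname{tr}\tilde f=\chi_{12}^2-\chi_{11}\chi_{22}$. The entry $\tilde f_{22}$ is a $y_2$-derivative, so it integrates to zero against functions of $y_1$. At $(S_{11},S_{22})=(R,1)$,
$$\nabla\omega=\Big(\frac2R,\ \beta\Big),\qquad\nabla^2\omega=\frac1R\begin{bmatrix}-2&4-2R\\4-2R&4R-6\end{bmatrix}.$$
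Collecting the terms of order $\varepsilon^2$ shows that $\mathcal A(u,u)$ is a positive multiple of
$$J=\int\Big(\alpha\chi_{12}^2+\frac2R\chi_{11}^2-2\beta\chi_{11}\chi_{22}+R\beta\chi_{22}^2\Big)dy,\qquad\alpha=12+R-\frac{21}R .\tag{13}$$
By density, this holds for all $\chi\in H^2$.

*Step 3: proof of (i).* Take $\chi=\zeta(y_1)\cos(4\pi jy_2)$, where $\zeta\ne0$ is smooth, even, $\frac12$-periodic and supported where $\beta<0$. For a large fixed integer $j$, the last term in (13) dominates. The corresponding $u$ is odd and satisfies $\mathcal A(u,u)<0$.

Sample $u$ on the grid. Then $\mathcal A_h(u,u)\to\mathcal A(u,u)$. The derivative of the second component of $g(h;\cdot)$ at $Z$ in the direction $u$ is even in $h$ and vanishes at $h=0$. Together with $\|U-Z\|_\infty\le Ch^2$, this gives $|\mathcal B_h(u,q)|\le Ch^2\|q\|_{L^2}$ at $U$. By (10) and the Poincaré inequality, $\mathcal C_h(q,q)\ge\gamma h^2\|q\|_{L^2}^2$ for mean-zero $q$. Hence
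$$\mathcal S_h(u)\le\mathcal A_h(u,u)+Ch^2<0$$
for small $h$, and the configuration is not a local minimizer.

At time $0$, the form $\mathcal S_h$ is positive definite on odd displacements. By continuity it has an odd null vector at some time before $t$. Together with its maximizing $q$, which is even, this gives a symmetric null vector of $\mathbf M$.

*Step 4: proof of (ii).* By (i) and Theorem 1(v), it suffices to verify stability for $t<1-\rho_*$. In this range $t^2<1/15$ and $\rho_*<\rho<1.26$. Thus $1.88<R<3+\sqrt6$, and Lemma 4 gives (S1).

For (S2), integration by parts gives $\int\beta\chi_{11}\chi_{22}=\int\beta\chi_{12}^2-\frac12\int\beta''\chi_2^2$, where primes denote $y_1$-derivatives. Apply this to one quarter of the mixed term in (13) and complete the square:
$$J=\int\Big(\alpha-\frac\beta2\Big)\chi_{12}^2+\frac2R\Big(\chi_{11}-\frac{3R\beta}8\chi_{22}\Big)^2+R\beta\Big(1-\frac{9\beta}{32}\Big)\chi_{22}^2+\frac{\beta''}4\chi_2^2 .$$
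Here $\alpha-\beta/2=9+3R/2-39/(2R)>0$ and $0<\beta<2.54$. On each vertical period, Wirtinger's inequality gives $\int\chi_{22}^2\ge4\pi^2\int\chi_2^2$. It is therefore enough to show that
$$\Theta:=R\beta\Big(1-\frac{9\beta}{32}\Big)+\frac{\beta''}{16\pi^2}>0 .$$
Indeed, $J\le0$ then forces $\chi_2=0$ and $\chi_{11}=0$. So $v$ is constant, and $\int u=0$ gives $u=0$.

We have $\beta=6-3\rho^{-2}-\rho^2$, and the phase $2\pi x_1/L$ has $y_1$-derivative $4\pi/\rho$. With $\tau=1-\rho$, differentiating twice gives $\rho^6\Theta=T_1-T_2$, where
$$T_1=3\rho^4\beta\Big(1-\frac{9\beta}{32}\Big),\qquad T_2=24(t^2-\tau^2)-\rho(6-2\rho^4)\tau .$$
On the range considered, $\beta$ increases with $\rho$, and $\beta(1-9\beta/32)$ is concave in $\beta$. Endpoint values thus bound $T_1$ from below. The factor $\rho(6-2\rho^4)$ is at least $3.9$ on $[0.74,1]$ and lies in $[0,4]$ on $[1,1.26]$. With $24t^2<1.6$, we obtain:

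| Range of $\rho$ | $T_1\ge$ | $T_2\le$ |
|---|---|---|
| $[\rho_*,0.80]$ | $0$ | $-0.14$ |
| $[0.80,0.85]$ | $0.66$ | $0.48$ |
| $[0.85,0.90]$ | $1.20$ | $0.97$ |
| $[0.90,1]$ | $1.70$ | $1.60$ |
| $[1,1.26]$ | $2.19$ | $1.77$ |

Hence $\Theta>0$, and Assumption 2 holds on every interval $[0,t]$ with $t<1-\rho_*$. $\square$

**Remark 3.** The breakdown involves no collision and no change of neighbors. The column solution continues by symmetry, but $\mathbf M^{-1}$ ceases to exist and local minimality is lost. We do not claim that velocities blow up.

## 6. Conclusions

For lattice swarms on a torus, exact tracking of the semi-discrete optimality conditions is governed by the elastic problem (5), with the Laguerre weights acting as pressure. Stability of that problem implies invertibility modulo translations, absence of collisions and a fixed tessellation for all large $N$. Hexagonal swarms, however, are not globally optimal for nonuniform densities, and a smooth dip of about $26\%$ across their columns makes the sensitivity matrix singular for all large $N$. Domains with boundary, disordered initial states, and the rearrangements that follow breakdown remain open.

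## Appendix A. Proof of Lemma 4

*Planar lattices.* Let $w_j=|\Gamma_j|/|\xi_j|$, so that $w_1=(R-1)/(2\sqrt R)$ and $w_2=w_3=1/\sqrt R$. Then
$$K_j=\frac{w_j}4\xi_j\xi_j^\top-\frac{w_j^3}{12}\xi_j^\perp(\xi_j^\perp)^\top .$$
For $\eta=(\sqrt R\,r,s)\ne0$, the numbers $\mu_j=48\sqrt R\,\eta\cdot K_j\eta$ are
$$\mu_1=6(R-1)s^2-\tfrac12(R-1)^3r^2,\qquad\mu_{2,3}=(3R^2-1)r^2+2s^2\mp(6R+2)rs .\tag{A.1}$$
The increments of $e^{2ik\cdot x}$ around a lattice triangle are complex numbers with zero sum and moduli $2|\sin(k\cdot\xi_j)|$. Taking real and imaginary parts and using compactness, we see that (4) follows if $\sum\mu_jx_j^2$ is positive definite on the plane $x_1+x_2+x_3=0$.

Since $\mu_2+\mu_3>0$, this amounts to positivity of
$$\mu_1\mu_2+\mu_1\mu_3+\mu_2\mu_3=\big((3R^2-1)r^2+2s^2\big)\big(R^2\beta r^2+(12R-10)s^2\big)-(6R+2)^2r^2s^2 .$$
This is clear when $rs=0$. Otherwise, by the Cauchy–Schwarz inequality, it suffices that
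$$\sqrt{(3R^2-1)(12R-10)}+R\sqrt{2\beta}>6R+2 .$$
For $R\ge3$, the first root alone exceeds $6R+2$. For $1.88\le R\le3$, we have $\beta\ge2$ and the first root exceeds $4R+2$. In both comparisons the ratio of the two sides increases with $R$, so checking the left endpoint is enough.

*The BCC lattice.* Take neighbor vectors $(\pm1,\pm1,\pm1)$ and $\pm2\mathbf e_i$. The facets are regular hexagons and squares of side $1/\sqrt2$. They give $192K_\nu=41\nu\nu^\top-15I$ and $192K_\nu=50\mathbf e_i\mathbf e_i^\top-2I$, respectively. Put
$$s_i=\sin2k_i,\quad c_i=\cos2k_i,\quad\sigma=\sum s_i^2,\quad\kappa=1-c_1c_2c_3,\quad x_i=s_i\eta_i .$$
The arithmetic–geometric mean inequality gives $\sigma\le3\kappa$, so $\sum_{\mathcal N_+}\sin^2(k\cdot\nu)=2\kappa+\sigma\le5\kappa$. Summing over $\mathcal N_+$ gives $96\sum\sin^2(k\cdot\nu)\,\eta\cdot K_\nu\eta=\kappa|\eta|^2+Q$, where
$$Q=(25\kappa-\sigma)|\eta|^2+25|x|^2+82(x_1x_2c_3+x_1x_3c_2+x_2x_3c_1).$$
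It remains to show that $Q\ge0$.

If $c_1c_2c_3\le0$, then $\kappa\ge1$. Since $|s_2c_3|+|s_3c_2|\le1$, the first row of the matrix of $Q$ in $\eta$ is diagonally dominant with margin at least $23+24s_1^2-41|s_1|>0$. The other rows are alike.

If $c_1c_2c_3>0$, changing the sign of one $\eta_i$ if necessary lets us assume that all $c_i>0$. The claim is clear when the $x_i$ have a common sign. Otherwise, up to symmetry, $x_1\ge0\ge x_2,x_3$ and $\sigma>0$. Put $z=|x_2|+|x_3|$ and $m=\max(c_2,c_3)$. We have
$$\kappa=1-c_3+c_3(1-c_1c_2)\ge c_3\sigma/2,$$
and likewise for $c_2$, so $\kappa\ge m\sigma/2$. Also $\sigma|\eta|^2\ge(x_1+z)^2$ and $25\kappa\ge\sigma$. Hence
$$Q\ge(12.5m+24)x_1^2+(12.5m+11.5)z^2-(57m+2)x_1z .$$
The function $4(12.5m+24)(12.5m+11.5)-(57m+2)^2$ is concave. It equals $1100$ at $m=0$ and $23$ at $m=1$, so it is positive on $[0,1]$. Thus $Q\ge0$. $\square$
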